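\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{Cap}

\begin{document}

\title{Capacity analysis of 1-hidden layer treelike \emph{sign} perceptron networks with \emph{arbitrary independent} inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many random labels a treelike committee machine with $n$ weights and $d$ zero-threshold sign neurons can memorize. The counting bound of Mitchison and Durbin, about $\log_2 d$ labels per weight, holds for all data. Stojnic lowered it for Gaussian data using partially lifted random duality theory (pl RDT). We first show that his bound equals $(\frac14+o(1))\log_2 d$. We then determine how far the counting bound can be lowered when independence is kept and Gaussianity is dropped. If the receptive fields are independent, the largest possible capacity is
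\[
\Big\lfloor\frac{\delta-1}{2}\Big\rfloor\, d\log_2 d+O(n\log\log d),
\]
uniformly in the fan-in $\delta=n/d$. For large fan-in, exactly half of the counting bound can therefore be removed. Inputs on the moment curve attain this value, which is twice the pl RDT bound. If all $n$ entries are independent, with no assumption on moments or symmetry, the largest possible capacity for large fan-in is $\Theta(n\log\log d)$. This rests on a container theorem for halfspaces under arbitrary product measures.
\end{abstract}

\noindent\textbf{Index Terms: Treelike committee machines; Capacity; Upper bound theorem; Product measures}.

\section{Introduction}

The number of random labels that a neural network can fit is a basic measure of its expressive power. For one perceptron, this number is the same for all inputs in general position, so nothing is lost by computing it for Gaussian data. Networks with a hidden layer are also usually analyzed on Gaussian data, in the hope that the answer is again representative. In this paper we test that hope for the treelike committee machine (TCM). We find the best capacity bounds that follow from independence of the inputs alone, and we construct data that attain them. We begin with the model and with what is known about it.

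\subsection{Network model, formalism, and prior work}

An input $x\in\R^n$ is split into $d$ \emph{blocks} (receptive fields) $x_1,\dots,x_d\in\R^\delta$, where $n=d\delta$. Given weights $w_1,\dots,w_d\in\R^\delta$, the network computes
\begin{equation}\label{eq:net}
x\ \longmapsto\ \sign\Big(\sum_{j=1}^d\sign\langle w_j,x_j\rangle\Big).
\end{equation}

\noindent\textbf{Memory capacity:} Draw $x^{(1)},\dots,x^{(m)}$ independently from a law $\mu$ on $\R^n$, and attach independent uniform labels $y_k\in\{\pm1\}$. The sample is \emph{memorized} if some weights map $x^{(k)}$ to $y_k$ for every $k$. Let $\capa(\mu)$ be the largest $m$ for which this has probability at least $1/2$. For standard Gaussian $\mu$, the labels can be absorbed into the inputs, which gives the problem studied in \cite{Sto,Sto0}.

\smallskip
\noindent\textbf{Structural (network architecture) assumptions:} \emph{(i)} As in \cite{Sto}, $d$ is odd, all thresholds are zero, and all output weights are one. \emph{(ii)} We set $\sign0=-1$; the opposite choice changes nothing. \emph{(iii)} We assume throughout that $d$ exceeds a large absolute constant, and we write
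\[
L=\log d,\qquad r=\Big\lfloor\frac{\delta-1}{2}\Big\rfloor .
\]
Here $\log$ is the natural logarithm. The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

\smallskip
\noindent\textbf{Technical (data related) assumptions:} We consider two classes of laws, both containing the standard Gaussian. \emph{(i)} The law has \emph{independent blocks} if $\mu=\mu_1\otimes\dots\otimes\mu_d$, for arbitrary laws $\mu_j$ on $\R^\delta$. \emph{(ii)} It has \emph{independent entries} if it is a product of $n$ arbitrary laws on $\R$. The factors may differ from each other and may depend on $n$ and $d$.

\smallskip
\noindent\textbf{Relevant prior work:} A single perceptron memorizes about $2n$ labels on any inputs in general position \cite{Cover}.

\underline{\emph{Networks of perceptrons:}} By multiplying the numbers of dichotomies of the hidden neurons, Mitchison and Durbin \cite{MD} obtained the distribution-free bound $(1+o(1))\log_2d$ per weight. For Gaussian data, Stojnic improved it for $d=3,5$ by plain RDT \cite{Sto0}. In \cite{Sto} he found that the plain bound grows like $\sqrt d$, and he replaced it by a pl RDT bound $\bar c(d)$, reported to grow like $\log d$. That paper expects the Gaussian model to be representative of other data. It also considers the regime $d\sim n$, where the VC bound \cite{BH} is $O(n\log n)$. A logarithmic factor is known to be necessary in the VC dimension of unions of halfspaces \cite{CMK}. There, however, all halfspaces see the same carefully chosen points.

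\underline{\emph{Replica theory and Gaussian inputs:}} The replica analyses of the TCM begin with \cite{BHS,EKTVZ}. Monasson and Zecchina \cite{MZ} predicted $\frac{16}{\pi}\sqrt{\log d}$ labels per weight for independent $\pm1$ entries. Montanari, Zhong, and Zhou \cite{MZZ} matched a lifted bound by a second moment argument for the Gaussian perceptron with a large negative margin. Their answer contains a factor of order $\log\log(1/p)$, where $p$ is the measure of the halfspaces involved. The iterated logarithm in Section~\ref{sec:entries} has the same origin.

\underline{\emph{Geometric and probabilistic methods:}} We count small halfspaces using McMullen's upper bound theorem \cite{McM} and Clarkson--Shor sampling \cite{CS}. Passing from such counts to packing numbers is the shallow packing argument of Ezra \cite{Ezra}; see also \cite{KZ}. Boosting a second moment estimate by concentration is an idea of Frieze \cite{Frieze}. Our use of contraction follows the margin bounds for voting classifiers \cite{KP}. Separating a few dominant coordinates is standard for halfspaces under product measures \cite{GOWZ}.

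\smallskip
\noindent\textbf{Our contributions:} The improvement of \cite{Sto} over \cite{MD} is obtained by assuming more about the data. We determine how large an improvement each independence assumption permits.

\underline{\emph{A summary of the main results:}} \emph{(i)} The pl RDT bound is $\bar c(d)=\frac14\log_2d+O(\log\log d)$ (Theorem~\ref{thm:rdt}). \emph{(ii)} For every $\delta\ge1$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}),
\begin{equation}\label{eq:main1}
\boxed{\ \sup_{\text{independent blocks}}\capa(\mu)=\Big\lfloor\frac{\delta-1}{2}\Big\rfloor d\log_2d+O(n\log\log d).\ }
\end{equation}
For large $\delta$, this is half of the bound of \cite{MD} and twice the bound of \cite{Sto}. It also covers $d\sim n$: for fixed fan-in, independent blocks can reach the VC order $n\log n$ if and only if $\delta\ge3$. \emph{(iii)} For $\delta\ge\delta_0(d)$, which is the order of limits used in \cite{Sto} (Theorem~\ref{thm:entries}),
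\begin{equation}\label{eq:main2}
\boxed{\ \sup_{\text{independent entries}}\capa(\mu)=\Theta(n\log\log d).\ }
\end{equation}
Thus the bound of \cite{Sto} can be improved exponentially for all product laws at once, and none of them has the $\sqrt{\log d}$ growth predicted in \cite{MZ}.

Table~\ref{tab} compares the bounds. Our lower bounds use non-Gaussian laws, so they do not contradict the theorems of \cite{Sto}. We do not determine the Gaussian capacity itself, and we give no new values for small $d$.

\begin{table}[h]
\centering
\caption{Upper bounds on the capacity per weight, to leading order as $\delta\to\infty$ and then $d\to\infty$}\label{tab}
\begin{tabular}{llll}
\hline\hline
Data & Upper bound & Reference & Matching example\\
\hline
arbitrary & $\log_2d$ & \cite{MD} & \\
independent blocks & $\frac12\log_2d$ & Theorem~\ref{thm:upper} & Theorem~\ref{thm:lower}\\
standard Gaussian & $\frac14\log_2d$ & \cite{Sto}, Theorem~\ref{thm:rdt} & none, by Theorem~\ref{thm:entries}\\
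independent entries & $C\log\log d$ & Theorem~\ref{thm:entries} & Theorem~\ref{thm:entries}, up to a constant\\
\hline\hline
\end{tabular}
\end{table}

\section{Asymptotic pl RDT analysis}

We first compute the leading constant of $\bar c(d)$, which \cite{Sto} does not give. Let $D$ be the Euclidean distance from a standard Gaussian $g\in\R^d$ to the set of vectors with a majority of positive coordinates. In \cite[Theorem 3]{Sto}, substitute $\beta=c_3/(4\gamma)$ and $\rho=(c_3+\sqrt{c_3^2+4})/2$, so that $\rho=c_3+1/\rho$. The quantities defined there become $I_Q=\E e^{-\beta D^2}$ and $c_3I_{sph}=c_3\rho/2+\log\rho$. Hence $\bar c(d)$ is the infimum of those $\alpha$ for which some $c_3>0$ gives $\inf_{\beta>0}\Phi>0$, where
\[
\Phi=\frac{c_3^2}{4\beta}-\alpha\log\E e^{-\beta D^2}-\frac{c_3}{2\rho}-\log\rho .
\]

For an upper estimate, let $l=\lceil\sqrt d/L\rceil$. With probability at least $\frac12-C/L$, at least $l$ signs of $g$ must change, and at most $l/2$ coordinates have $|g_j|\le l/(4d)$. On this event $D^2\ge l^3/(32d^2)$. Therefore $\E e^{-\beta D^2}\le\frac12+C/L$ for $\beta\ge\beta_0:=\sqrt d\,L^4$. Choose $c_3^2=4\beta_0L$. For $\beta\le\beta_0$, the first term of $\Phi$ is at least $L$. It follows that
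\[
\inf_\beta\Phi\ge\min\{L,\ \alpha(\log2-C/L)\}-L/4-C\log L .
\]
This is positive once $\alpha\ge\frac14\log_2d+C\log L$.

For a lower estimate, take any $c_3$ and choose $\beta=c_3\rho/2$. Then $\Phi=-\alpha\log\E e^{-\beta D^2}-\frac12\log(1+2\beta)$. Given that exactly $l\ge1$ signs must change, $D^2$ is the sum of the $l$ smallest among $\lfloor d/2\rfloor+l$ squared Gaussians, and its mean is at most $Cl^3/d^2$. Thus $\E D^2\le C/\sqrt d$. Jensen's inequality and $\Pp(D=0)=\frac12$ give
\[
\Phi\le\alpha\min\{\log2,\ C\beta/\sqrt d\}-\tfrac12\log(1+2\beta).
\]
Treating $\beta\le\sqrt d/L^2$ and $\beta>\sqrt d/L^2$ separately, we find $\Phi\le0$ whenever $\alpha\le\frac14\log_2d-\log_2L$. We record the outcome.

\begin{theorem}[pl RDT bound; large $d$]\label{thm:rdt}
$\bar c(d)=\frac14\log_2d+O(\log\log d)$.
\end{theorem}
\begin{proof}
Combine the two estimates above.
\end{proof}

\section{Independent \emph{blocks}}\label{sec:blocks}

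The proof of \eqref{eq:main1} has four steps.
\begin{center}
\fbox{\begin{tabular}{ll}
1) \emph{Algebraic representation} & 2) \emph{Counting small halfspaces}\\
3) \emph{Upper-bounding the capacity} & 4) \emph{Attaining the bound}
\end{tabular}}
\end{center}
The idea behind the upper bound is as follows. If the vote in \eqref{eq:net} has large variance, small changes of the weights rarely change the output, so a coarse net suffices. If it has small variance, independence forces most neurons to be nearly constant, and there are few nearly constant halfspaces.

Let $\cH$ consist of the sets $\{z:\langle w,z\rangle>0\}$ and $\{z:\langle w,z\rangle\ge0\}$, for $w\in\R^\delta$. It has at most $2(es/\delta)^\delta$ traces on $s\ge\delta$ points. We use symmetrization, contraction, and McDiarmid's inequality \cite{BBL}, together with three further standard facts. Below, $\varepsilon_k$ are independent uniform signs.

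\begin{itemize}
\item[(F1)] Let a class of $\{0,\pm1\}$-valued functions have at most $e^h$ restrictions to any $2s$ points, where $h\ge1$. For i.i.d.\ $z_1,\dots,z_s$, put $N_g=\sum_k|g(z_k)|$. Then
\[
\E\sup_g(N_g-2s\E|g|)_++\E\sup_g(s\E|g|-2N_g)_+\le Ch .
\]
If also $\E|g|\le v$ for all $g$, then $\E\sup_g|\sum_k\varepsilon_kg(z_k)|\le C(\sqrt{svh}+h)$. These follow from the relative VC inequalities and the maximal inequality for finite classes \cite{BBL}. For indicators of sets in $\cH$, and for differences of two of them, we may take $h=C\delta L$ when $s\le\delta d^3$.
\item[(F2)] (Berry--Esseen) Let $G$ be a signed sum of independent indicators, with variance $v>0$. Its distribution function is within $C/\sqrt v$ of the corresponding Gaussian one. In particular, $\Pp(|G-t|\le a)\le C(a+1)/\sqrt v$.
\item[(F3)] (Efron--Stein and its exponential form \cite{BLM}) Let $F$ be a function of independent variables $z=(z_k)$, and let $F^{(k)}$ result from resampling $z_k$. If $\sum_k\E[(F^{(k)}-F)_+^2\mid z]\le v$ almost surely, then $\Var F\le v$ and $\Pp(F\le\E F-a)\le e^{-a^2/(4v)}$ for $a\ge0$.
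\end{itemize}

\noindent\underline{1) \textbf{\emph{Algebraic representation:}}} We describe each neuron by the set on which it takes its less likely value.

\begin{lemma}[Representation of the vote]\label{lem:rep}
Let $\mu$ have independent blocks. For any weights there are $H_j\in\cH$ with $\mu_j(H_j)\le\frac12$, and signs $\sigma_j$, such that
\[
\sum_j\sign\langle w_j,x_j\rangle=2(G(x)-t),\qquad G(x)=\sum_j\sigma_j\1_{H_j}(x_j),\qquad t=\tfrac12\sum_j\sigma_j\in\mathbb Z+\tfrac12 .
\]
With $V=\sum_j\mu_j(H_j)$, we have $V/2\le\Var G\le V$.
\end{lemma}
\begin{proof}
The class $\cH$ is closed under complements, so neuron $j$ equals $\sigma_j(2\1_{H_j}-1)$ for such a pair $(H_j,\sigma_j)$. The variances add by independence.
\end{proof}

\noindent\underline{2) \textbf{\emph{Counting small halfspaces:}}} The next lemma is the Clarkson--Shor bound. We include a proof because we need its dependence on the dimension.

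\begin{lemma}[Small traces]\label{lem:cs}
For $k\ge\delta$ and any $s$ points of $\R^\delta$, the class $\cH$ has at most $(Ck/\delta)^\delta(1+s/k)^r$ traces of size at most $k$.
\end{lemma}
\begin{proof}
The case $\delta=1$ is trivial, so let $N=\delta-1\ge1$. Apart from $w=0$, and at the cost of a factor $4\delta$, we may fix whether the halfspace is open or closed and fix one coordinate of $w$ to be $1$ or $-1$. The points then define $s$ affine functions of the remaining coordinates in $\R^N$.

Choose one representative in $\R^N$ for each trace. Shift the constant terms slightly, so that at each representative the functions in its trace are positive and all others are negative. Then perturb the functions into general position, and enclose the representatives in a generic simplex. The representatives lie in distinct cells of the resulting arrangement. Each of these cells has a vertex at which at most $k$ functions are positive, and each vertex belongs to at most $2^N$ cells. It suffices to count such vertices.

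Keep each function independently with probability $\theta=\delta/(2k)$. Let $P$ be the part of the simplex where all kept functions are nonpositive. Each of our vertices is a vertex of $P$ with probability at least $\theta^N(1-\theta)^k\ge\theta^Ne^{-\delta}$. If $u$ functions are kept, $P$ has at most $u+\delta$ facets. By the upper bound theorem \cite{McM}, and since $r=\lfloor N/2\rfloor$, its number of vertices is at most
\[
2\sum_{i\le r}\binom{u+\delta}{i}\le2\zeta^{-r}(1+\zeta)^{u+\delta},\qquad \zeta=\frac{k}{s+k}.
\]
The mean of the right side is at most $2(1+s/k)^r2^\delta e^{\delta/2}$. Dividing by $\theta^Ne^{-\delta}$ proves the lemma.
\end{proof}

\noindent\underline{3) \textbf{\emph{Upper-bounding the capacity:}}} We now apply this count either to the sample or to a net, depending on the variance of the vote.

\begin{theorem}[Upper bound; independent blocks]\label{thm:upper}
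There is an absolute constant $C_0$ with the following property. If $\delta\ge1$, $\mu$ has independent blocks, and
\[
m\ge rd\log_2d+C_0n\log\log d,
\]
then the sample is memorized with probability at most $2e^{-n/L^4}$.
\end{theorem}
\begin{proof}
It suffices to treat the smallest such $m$, which satisfies $n\le m\le nL$. The constants $C$ below do not depend on $C_0$. Call a network \emph{good} if it makes at most $m/L^2$ errors. We show that a good network exists with probability at most $\frac12$. Note that $\{1,\dots,m\}$ has at most $e^n$ subsets of size at most $2m/L^2$. We split the networks according to the quantity $V$ of Lemma~\ref{lem:rep}.

\underline{\textbf{\emph{(i)} Handling $V\le L^{14}$:}} Let $k_j$ be the number of patterns with $x_j^{(k)}\in H_j$. By (F1) and Markov's inequality, with probability at least $1-C/L$ all these networks satisfy
\[
\sum_jk_j\le2mV+nL^2\le3nL^{15}.
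\]
Fix such inputs and put $b_j=\max\{1,\lceil k_j/\delta\rceil\}$. Then $\sum_jb_j\le4dL^{15}$, so there are at most $(4eL^{15})^d$ vectors $b$. For each $b$, Lemma~\ref{lem:cs} and the AM--GM inequality bound the number of tuples of traces by
\[
\prod_j(Cb_j)^\delta(1+m/\delta)^r\le(CL^{15})^n(2dL)^{rd}.
\]
Including the signs $\sigma_j$, these networks produce at most $d^{rd}L^{Cn}$ labelings. The labels are independent of the inputs, so one of the networks is good with conditional probability at most $2^{-m}d^{rd}L^{Cn}$.

\underline{\textbf{\emph{(ii)} Handling $V>L^{14}$:}} Let $U$ be the power of two with $U/2<V\le U$. It has at most $2L$ possible values. Fix one and set $\rho=U/(dL^{12})\in[1/d,1]$. Among the sets in $\cH$ of $\mu_j$-measure at most $\frac12$, choose a maximal family $\mathcal N_j$ whose pairwise symmetric differences have measure greater than $\rho$.

We claim that, for $p\ge\rho$,
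\begin{equation}\label{eq:pack}
\#\{H\in\mathcal N_j:\mu_j(H)\le p\}\le(CLp/\rho)^\delta(1+1/p)^r .
\end{equation}
Take $s=\lceil C_1\delta L/\rho\rceil$ with $C_1$ a large constant. By (F1), there are $s$ points that meet every symmetric difference of measure greater than $\rho$, and of which every $H\in\cH$ contains at most $2s\mu_j(H)+s\rho$. The sets counted in \eqref{eq:pack} have distinct traces of size at most $3sp$ on these points. Lemma~\ref{lem:cs} gives the claim.

Choose $H_j'\in\mathcal N_j$ with $\mu_j(H_j\triangle H_j')\le\rho$, and put $G'=\sum_j\sigma_j\1_{H_j'}$. Then $\Var G'\ge U/8$. The integers $b_j=\max\{1,\lceil d\mu_j(H_j')/U\rceil\}$ sum to at most $3d$. Applying \eqref{eq:pack} with $p=b_jU/d$ and counting as in (i), we find at most $d^{rd}L^{Cn}$ possible functions $G'$. This list does not depend on the sample.

The remainder $R=G-G'-\E(G-G')$ satisfies $\E|R|\le\sqrt{d\rho}=\sqrt U/L^6$, by independence of the blocks. Symmetrize, remove the absolute value by contraction, and apply (F1) to each block. This gives
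\[
\E\sup_R\sum_k|R(x^{(k)})|\le\frac{m\sqrt U}{L^6}+Cd\big(\sqrt{m\rho\delta L}+\delta L\big)\le\frac{Cm\sqrt U}{L^{11/2}},
\]
where we used $n\le m$ and $\sqrt U\ge L^7$. With probability at least $1-C/\sqrt L$, the supremum is therefore at most $m\sqrt U/L^4$ for every $U$. On this event, each $R$ exceeds $\sqrt U/L^2$ in absolute value on at most $m/L^2$ patterns.

Let $t'$ be an integer nearest to $t-\E(G-G')$, so that $|t'|\le2d$. On the event above, a good network gives
\[
y_k\big(G'(x^{(k)})-t'\big)\ge-2\sqrt U/L^2
\]
for all but $2m/L^2$ indices $k$. For fixed $(U,G',t')$ these $m$ events are independent, and by (F2) each has probability at most $\frac12+C/L^2$. A union bound over the triples and the exceptional indices again gives $2^{-m}d^{rd}L^{Cn}$.

Taking $C_0$ large, we conclude that a good network exists with probability at most $\frac12$. Finally, the minimal number of errors $F$ changes by at most one when a labeled pattern is replaced. McDiarmid's inequality, applied to both tails, gives $\Pp(F=0)\,\Pp(F>m/L^2)\le e^{-m/L^4}$. The theorem follows.
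\end{proof}

\noindent\underline{4) \textbf{\emph{Attaining the bound:}}} We use $d_1$ \emph{working} neurons to nearly memorize the sample, and the other neurons to correct what remains. Each working neuron leaves its default value with a small probability $p$. In the next two lemmas, $d_1\in[d/3,d]$ is even, $L^3/d\le p\le2L^3/d$, and the signs $\sigma_1,\dots,\sigma_{d_1}$ sum to zero.

\begin{lemma}[Two-point estimate]\label{lem:two}
There is $\kappa=\log2+O(1/L)$ with the following property. Let $(\xi_j,\xi_j')$, $j\le d_1$, be independent pairs of Bernoulli$(p)$ variables with $\Pp(\xi_j=\xi_j'=1)=pq_j$. Put $G=\sum_j\sigma_j\xi_j$, $G'=\sum_j\sigma_j\xi_j'$, and $\pi_0=\Pp(G\ge1)$. Then
\[
\Pp(G\ge1,\ G'\ge1)\le\pi_0^2\exp\Big(\frac{\kappa}{d_1}\sum_jq_j\Big).
\]
\end{lemma}
\begin{proof}
The two events are monotone in the same direction in coordinate $j$. With the marginals fixed, their joint probability is therefore nondecreasing in $\Pp(\xi_j=\xi_j'=1)$. Raise this number to $pq_j+(1-q_j)p^2$. Equivalently, put each $j$ in a random set $A$ with probability $q_j$, and let $\xi_j'$ equal $\xi_j$ on $A$ and be independent of it elsewhere.

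Fix $A$, and put $q=|A|/d_1$ and $v=d_1p(1-p)\asymp L^3$. The joint probability becomes
\[
\phi=\Pp(Z_0+Z_1\ge1,\ Z_0+Z_2\ge1),
\]
where $Z_0$ is the sum over $A$ and $Z_1,Z_2$ are independent copies of the remaining sum. Their variances are $qv$, $(1-q)v$, and $(1-q)v$. By (F2), $\pi_0=\frac12+O(L^{-3/2})$. We show that
\begin{equation}\label{eq:phi}
\phi/\pi_0^2\le e^{(\log2+C/L)q}.
\end{equation}

Suppose that $q\le1/20$. The function $\psi(z)=\Pp(Z_1\ge1-z)$ is Lipschitz on $\mathbb Z$. By Fourier inversion, its Lipschitz constant is
\[
\max_z\Pp(Z_1=z)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-(1-q)v(1-\cos\theta)}d\theta=\frac{1+o(1)}{\sqrt{2\pi(1-q)v}} .
\]
Since $\phi-\pi_0^2=\Var\psi(Z_0)$ and $40/(19\pi)<\log2$, we obtain
\[
\phi/\pi_0^2\le1+(1+o(1))\frac{2q}{\pi(1-q)}\le1+q\log2 .
\]

Suppose that $1/20<q\le1-1/L$. All three variances are at least $cL^2$, and the event is a half-line in each variable. Replacing the variables by Gaussians one at a time, (F2) gives $4\phi=1+\frac2\pi\arcsin q+O(1/L)$. Moreover,
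\[
\tfrac2\pi\arcsin q\le\tfrac2\pi q+(1-\tfrac2\pi)q^3\le2^q-1\qquad(0\le q\le1).
\]
The first inequality follows from the power series. For the second, the right side minus the left vanishes at $0$ and $1$, and its derivative is concave and positive at $0$. This proves \eqref{eq:phi} in the middle range. For $q>1-1/L$, it follows from $\phi\le\pi_0$.

To average over $A$, use $\E e^{a|A|}\le\exp((e^a-1)\sum_jq_j)$ with $a=(\log2+C/L)/d_1$.
\end{proof}

\begin{lemma}[Near memorization]\label{lem:near}
Let the blocks be i.i.d.\ with law $\nu$, and let $m\le nL$. Let $I_\omega$ be a random set with $\nu(I_\omega)=p$ for every $\omega$. Suppose that two independent copies satisfy
\begin{equation}\label{eq:overlap}
\E\exp\Big(\frac{\kappa m}{d_1}\cdot\frac{\nu(I_\omega\cap I_{\omega'})}{p}\Big)\le\exp(\delta L^{-11}).
\end{equation}
Then, with probability at least $1-CL^{10}/n$, there are $\omega_1,\dots,\omega_{d_1}$ whose integer \emph{deficits}
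\[
f_k=\Big(1-y_k\sum_{j\le d_1}\sigma_j\1_{I_{\omega_j}}(x_j^{(k)})\Big)_+
\]
satisfy $\sum_kf_k^2\le nL^{-3/2}$.
\end{lemma}
\begin{proof}
Let $F$ be the minimum of $\sum_kf_k^2$ over $\omega_1,\dots,\omega_{d_1}$. Given the sample, let $Z$ be the probability that independent random $\omega_j$ make all deficits zero. Then $\E Z=\pi_0^m$. Apply Lemma~\ref{lem:two} to each pattern, with signs $y_k\sigma_j$. Together with \eqref{eq:overlap}, it gives $\E Z^2\le\pi_0^{2m}\exp(nL^{-11})$. Hence
\[
\Pp(F=0)\ge(\E Z)^2/\E Z^2\ge\exp(-nL^{-11}).
\]
Now resample one labeled pattern and keep the old minimizer. This shows that $F$ increases by at most $(1+|G|)^2$, where, given the original sample, $G$ has the law in Lemma~\ref{lem:two}. Since $\E(1+|G|)^4\le CL^6$, (F3) applies with $v=CnL^7$. Comparing its lower tail bound with the last display gives $\E F\le CnL^{-2}$. Chebyshev's inequality finishes the proof.
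\end{proof}

\begin{theorem}[Lower bound; moment curve]\label{thm:lower}
Let $\delta\ge3$ and $x_j=(1,u_j,u_j^2,\dots,u_j^{\delta-1})$, where $u_1,\dots,u_d$ are independent and uniform on $[0,1]$. If
\[
m\le rd\,(\log_2d-15\log_2\log d),
\]
then the sample is memorized with probability at least $1-CL^{10}/n$.
\end{theorem}
\begin{proof}
Let $I$ be a union of at most $r$ intervals $[a_i,b_i]$ with disjoint interiors. The polynomial $-\prod_i(u-a_i)(u-b_i)$ has degree at most $\delta-1$. Hence a neuron can compute $\sigma(2\1_I(u_j)-1)$ away from the endpoints, for either sign $\sigma$. Almost surely, the sampled values of $u_j$ are distinct and avoid any fixed finite set.

\underline{\textbf{\emph{(i)} Working neurons:}} Put
\[
d_2=\lceil d/L\rceil,\quad d_1=d-2d_2-1,\quad r_0=\lfloor r/d_2\rfloor,\quad r_1=r-r_0,\quad M=\lfloor d/L^3\rfloor .
\]
Split $[0,1]$ into $r_1$ equal segments, and split each segment into $M$ equal cells. Let $I_\omega$ consist of one uniformly random cell from each segment. Its measure is $p=1/M$. The number of cells shared by two copies is Binomial$(r_1,1/M)$, so the left side of \eqref{eq:overlap} is at most $\exp(r_1e^{\kappa m/(d_1r_1)}/M)$. Thus \eqref{eq:overlap} holds whenever
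\[
m\le\frac{d_1r_1}{\kappa}\log\frac{M}{L^{11}}=rd\,\big(\log_2d-14\log_2L+O(1)\big).
\]
This includes our range of $m$. Since $\delta\le4r$, Lemma~\ref{lem:near} provides working sets with $\sum_kf_k^2\le rd_2$, with the required probability.

\underline{\textbf{\emph{(ii)} Correcting neurons:}} At most $r_0$ patterns have $f_k>d_2$. Remove a tiny neighborhood of each of these patterns from every working set. Each set is still a union of at most $r$ intervals. The deficits of these patterns become $1$, and the other deficits do not change. Now $f_k\le d_2$ for all $k$, and $\sum_kf_k\le rd_2$.

For each label $y$, take $d_2$ new neurons with $\sigma=y$. List the patterns with label $y$, repeating pattern $k$ consecutively $f_k$ times, and deal the list cyclically to these neurons. Each neuron receives at most $r$ patterns, all distinct. Let its set consist of tiny intervals around these patterns, containing no other pattern. The one remaining neuron outputs $-1$ constantly.

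The total vote is $2G-1$, where $G$ is the signed sum of all the indicators. By construction $y_kG(x^{(k)})\ge1$ for every $k$, so all labels are correct.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main1}. For $\delta\le2$ we have $r=0$, and only the first is needed.

\section{Independent \emph{entries}}\label{sec:entries}

The moment curve has about $(1/p)^{r}$ substantially different halfspaces of small measure $p$. A product measure has far fewer. We show that all of them are almost covered by $(\log\frac1p)^{O(\delta)}$ \emph{containers} of measure $O(p)$, and then deduce \eqref{eq:main2}.

\medskip
\noindent\underline{1) \textbf{\emph{Constructing the containers:}}} The following statement does not involve the network.

\begin{theorem}[Containers for halfspaces]\label{thm:cont}
Let $\ell$ exceed an absolute constant, and let $\delta\ge\delta_0(\ell)$. For every product probability measure $\nu$ on $\R^\delta$ there is a family $\cB$ of at most $\ell^{C\delta}$ Borel sets with the following property. For each open or closed affine halfspace $H$, some $B\in\cB$ satisfies
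\[
\nu(H\setminus B)\le Ce^{-\ell},\qquad \nu(B)\le C\big(\nu(H)+e^{-\ell}\big).
\]
\end{theorem}
\begin{proof}
We use the fact that a class of VC dimension $h$ can be covered, within $\epsilon$ in any probability measure, by $(C/\epsilon)^{h}$ of its members \cite{Haussler}.

It therefore suffices to treat finitely many halfspaces. After moving them slightly, we may assume that their boundaries are $\nu$-null and their weights are nonzero. For $z\sim\nu$, let $\tilde z$ be $z$ plus isotropic Gaussian noise, so small that it changes membership in each halfspace with probability at most $e^{-\ell}$. By Markov's inequality, a container $\tilde B$ for the law of $\tilde z$ gives the container $\{z:\Pp(\tilde z\in\tilde B\mid z)\ge\frac12\}$ for $\nu$. So we may assume that the coordinates $z_i$ have positive continuous densities. Translate their medians to zero. At the cost of a factor $2^\delta$, we may also assume that all weights are positive.

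Write $H=\{S>t\}$, where $S=\sum_iY_i$ and $Y_i=w_iz_i$. Put
\[
K=\ell^6,\qquad\eta=1/K,\qquad\tau=e^{-3\ell},\qquad v_i(w)=\E\min\{w^2z_i^2,1\}.
\]
Each $v_i$ increases continuously from $0$ to $1$. Rescale $(w,t)$ so that $\sum_iv_i(w_i)=K$.

\underline{\textbf{\emph{(i)} Lowering the threshold:}} We first prove that
\begin{equation}\label{eq:shift}
\Pp(S>t-\ell^2)\le e\,\Pp(S>t)+e^{-\ell}.
\end{equation}
Generate $Y_i$ by drawing two independent copies and using a uniform sign $\varepsilon_i$ to select the larger or the smaller. Let $h_i$ be the minimum of $1$ and half the distance between the copies. Given one copy, the other has the opposite sign with probability $\frac12$, so $\E h_i^2\ge v_i(w_i)/8$. Hence $A=\sum_ih_i^2\ge K/16$, except with probability $e^{-K/64}$. Condition on such copies.

Put $\theta_i=2\ell^2h_i/A\le1$. Change each negative $\varepsilon_i$ to $+1$ with probability $\theta_i$, and call the new signs $\tilde\varepsilon_i$. A change at $i$ occurs with probability $\theta_i/2$ and increases $S$ by at least $2h_i$. Since $\sum_i\theta_ih_i=2\ell^2$, the total increase is at least $\ell^2$, except with probability $e^{-\ell^2/8}$. The density of the new signs relative to uniform signs is
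\[
\prod_i(1+\theta_i\tilde\varepsilon_i)\le\exp\sum_i\theta_i\tilde\varepsilon_i .
\]
The exponent has mean $\sum_i\theta_i^2\le64/\ell^2$. By Hoeffding's inequality it is at most $1$, except with probability $e^{-c\ell^2}$. This proves \eqref{eq:shift}.

\underline{\textbf{\emph{(ii)} Encoding the weights:}} The \emph{head} is the set of indices with $v_i(w_i)>\tau$. It has at most $K/\tau$ elements. Let $S_0$ be its contribution to $S$. From now on, $i$ ranges only over indices outside the head. Thus $\Pp(|Y_i|>1)\le\tau$ and $\sum_i\Pp(|Y_i|>1)\le K$.

Let $\lambda_k=e^{-\ell}(1+\eta)^k$ for $0\le k\le k_*$, where $k_*\le C\ell^7$ is the first index with $\lambda_{k_*}\ge K$. Put $\epsilon_k=\eta\lambda_k/\delta$, so that $\epsilon_k\le2/\delta\le\tau$. Define
\[
s_k^\pm=\min\Big\{s\ge1:\sum_i\Pp(\pm Y_i>s)\le\lambda_k\Big\},\qquad
a_{ik}^\pm=\Big\lfloor\frac{\Pp(\pm Y_i>s_k^\pm)}{\epsilon_k}\Big\rfloor,\qquad
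b_i=\lfloor\delta v_i(w_i)\rfloor .
\]
The levels $s_k^\pm$ are nonincreasing in $k$, and $s_{k_*}^\pm=1$. The \emph{code} of $H$ consists of its head and the arrays $a^+,a^-,b$. It does not include the real numbers $s_k^\pm$.

There are at most $\ell^{C\delta}$ codes. Indeed, there are at most $2^\delta$ heads. Also $\sum_ib_i\le K\delta$ and $\sum_{i,k}a_{ik}^\pm\le(k_*+1)K\delta$, so $b$ and the row sums of $a^\pm$ have at most $\ell^{C\delta}$ possible values. It remains to recover the rows from their sums.

For $1\le a<1/(2\epsilon_k)$, let $q_{ika}>0$ be the upper $a\epsilon_k$-quantile of $z_i$. Then $a_{ik}^+\ge a$ exactly when $w_i\ge s_k^+/q_{ika}$. So row $i$ is determined by its sum and by the order, with ties, of the numbers $s_k^+/q_{ika}$. All these orders are determined by the signs of $O_\ell(\delta^3)$ fixed linear forms in $s^+\in\R^{k_*+1}$. They therefore have at most $\delta^{O_\ell(1)}\le2^\delta$ joint values. The same argument applies to $a^-$.

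\underline{\textbf{\emph{(iii)} Rounding the large summands:}} Let $P_{ik}$ be the open upper half-line of $z_i$ with probability $\max_{l\le k}(a_{il}^++1)\epsilon_l$. Let $Q_{ik}$ be the open lower half-line with probability $\max_{l\le k}a_{il}^-\epsilon_l$. These events depend only on the code and increase with $k$. They satisfy
\[
P_{ik}\supseteq\{Y_i>s_k^+\},\qquad Q_{ik}\subseteq\{Y_i<-s_k^-\},
\]
and in each inclusion the difference has probability at most $\epsilon_k$. In particular, $P_{ik}\subset\{z_i>0\}$.

Let $T_i$ be $Y_i$ clipped to $[-1,1]$, and let $\bar Y_i$ be $Y_i$ clipped to $[-s_0^-,s_0^+]$. Define $Y_i^*=T_i+J_i^+-J_i^-$, where
\[
J_i^+=\sum_{k=1}^{k_*}(s_{k-1}^+-s_k^+)\1_{P_{ik}},\qquad
J_i^-=\sum_{k=0}^{k_*-1}(s_k^--s_{k+1}^-)\1_{Q_{ik}} .
\]
Telescoping gives $J_i^+\ge(\bar Y_i-1)_+$ and $J_i^-\le(-\bar Y_i-1)_+$, so $Y_i^*\ge\bar Y_i$. With $\bar S=S_0+\sum_i\bar Y_i$ and $S^*=S_0+\sum_iY_i^*$, we have
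\begin{equation}\label{eq:dom}
S^*\ge\bar S,\qquad\Pp(\bar S\ne S)\le2e^{-\ell}.
\end{equation}
We next show that the rounding does not enlarge the upper tail much:
\begin{equation}\label{eq:tail}
\Pp(S^*>u)\le C\,\Pp(S>u-2)+Ce^{-\ell}\qquad\text{for all }u .
\end{equation}

For $s\ge1$ we have
\begin{equation}\label{eq:levels}
\begin{aligned}
\sum_i\Pp(J_i^+>s-1)&\le(1+3\eta)\sum_i\Pp(\bar Y_i>s),\\
\sum_i\Pp(J_i^->s-1)&\ge(1-3\eta)\sum_i\Pp(\bar Y_i<-s).
\end{aligned}
\end{equation}
For the first line, suppose $s_k^+\le s<s_{k-1}^+$. The left sum is at most $\sum_i\Pp(P_{ik})\le(1+\eta)\lambda_k$, and the right sum exceeds $\lambda_{k-1}$. For the second, suppose $s_{k+1}^-\le s<s_k^-$. Since $s_k^->1$, the left sum is at least $\sum_i\Pp(Q_{ik})\ge(1-\eta)\lambda_k$, and the right sum is at most $\lambda_{k+1}$. For $s\ge s_0^\pm$, both sides of the corresponding line vanish.

Let $E_i=\{J_i^+>0\}\cup\{\bar Y_i<-1\}$. Outside $E_i$ we have $Y_i^*=\bar Y_i=T_i$. Also $\Pp(E_i)\le2\tau$ and $\sum_i\Pp(E_i)\le2K$. Consider the measures
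\[
\Lambda=\sum_i\Pp(E_i,\ \bar Y_i\in\cdot\,),\qquad\Lambda^*=\sum_i\Pp(E_i,\ Y_i^*\in\cdot\,).
\]
Let $\Lambda'$ equal $(1+3\eta)\Lambda$ on the positive axis and $(1-3\eta)\Lambda$ on the negative axis. For every $s\ge0$,
\[
\Lambda^*(s,\infty)\le\Lambda'(s,\infty),\qquad\Lambda^*(-\infty,-s)\ge\Lambda'(-\infty,-s).
\]
For $s\ge1$ this follows from \eqref{eq:levels}. For $s<1$, the first inequality follows from \eqref{eq:levels} at $s=1$. The second holds because $\Lambda$ and $\Lambda^*$ have the same negative mass, all of it in $(-\infty,-1]$.

Write $\Pi(\Lambda)$ for the sum of the points of a Poisson process with intensity $\Lambda$. The last display shows that $\Pi(\Lambda')$ stochastically dominates $\Pi(\Lambda^*)$. Except with probability $e^{-K}$, the process with intensity $\Lambda'$ has at most $6K$ points. On that event, its density relative to the process with intensity $\Lambda$ is at most $e^{6\eta K}(1+3\eta)^{6K}\le e^{24}$. Hence, for all $u$,
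\begin{equation}\label{eq:poisson}
\Pp(\Pi(\Lambda^*)>u)\le e^{24}\,\Pp(\Pi(\Lambda)>u)+e^{-K}.
\end{equation}

Take new independent variables $Z_i$ with the law of $T_i$ given $E_i^c$, and put $X=S_0+\sum_iZ_i$. Then $S^*$ has the law of
\[
X-\sum_i\1_{E_i}Z_i+\sum_i\1_{E_i}Y_i^* .
\]
The middle sum has mean absolute value at most $2K\sqrt{2\tau}$, so its absolute value exceeds $1$ with probability at most $e^{-\ell}$. The last sum is independent of $X$. By Le Cam's inequality \cite{LeCam}, its law is within $\sum_i\Pp(E_i)^2\le4K\tau$ of that of $\Pi(\Lambda^*)$ in total variation. The same statements hold for $\bar S$, with the same $X$ and with $\Lambda$ in place of $\Lambda^*$. Now \eqref{eq:poisson} and \eqref{eq:dom} give \eqref{eq:tail}.

\underline{\textbf{\emph{(iv)} Rounding the small summands:}} Let $\hat w_i\in[0,w_i]$ solve $v_i(\hat w_i)=b_i/\delta$, and let $\hat T_i$ be $\hat w_iz_i$ clipped to $[-1,1]$. Since $(T_i-\hat T_i)^2\le T_i^2-\hat T_i^2$, we have $\sum_i\E(T_i-\hat T_i)^2\le1$. Put
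\[
\hat S=S_0+\sum_i\big(\hat T_i+\E(T_i-\hat T_i)+J_i^+-J_i^-\big),\qquad B_0=\{\hat S>t-2\ell\}.
\]
Bernstein's inequality gives $\Pp(|\hat S-S^*|>2\ell)\le e^{-\ell}$. By \eqref{eq:dom}, $\nu(H\setminus B_0)\le3e^{-\ell}$. By \eqref{eq:tail} and \eqref{eq:shift}, and since $4\ell+2\le\ell^2$, we also have $\nu(B_0)\le C(\nu(H)+e^{-\ell})$.

Finally, $B_0$ is an affine halfspace in the following features: the head coordinates, $\sum_i\hat T_i$, and the sums $\sum_i\1_{P_{ik}}$ and $\sum_i\1_{Q_{ik}}$. There are $O_\ell(1)$ features, and they depend only on the code. For each code, cover all halfspaces in its features within $e^{-\ell}$ by $O_\ell(1)\le2^\delta$ sets. These sets, over all codes, form $\cB$.
\end{proof}

\noindent\underline{2) \textbf{\emph{From containers to capacity:}}} The containers replace the factor $\log d$ in (F1) by $\log\log d$, which gives the following result.

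\begin{theorem}[Capacity; independent entries]\label{thm:entries}
There is an absolute constant $C_0$ such that the following holds for $\delta\ge\delta_0(d)$. If $\mu$ has independent entries and $m\ge C_0n\log\log d$, then the sample is memorized with probability at most $e^{-n}$. Conversely, some law with independent entries has $\capa(\mu)\ge\lfloor\frac1{20}n\log\log d\rfloor$.
\end{theorem}
\begin{proof}
For the upper bound, take $m=\lceil C_0n\log L\rceil\le nL$.

\underline{\textbf{\emph{(i)} One neuron:}} We claim that, for $p\ge1/d$,
\begin{equation}\label{eq:rad}
\mathcal R_j(p):=\E\sup_{H\in\cH,\ \mu_j(H)\le p}\Big|\sum_k\varepsilon_k\1_H(x_j^{(k)})\Big|\le C\big(\sqrt{mp\delta\log L}+\delta\log L\big).
\end{equation}
Apply Theorem~\ref{thm:cont} to $\mu_j$ with $\ell=4L$. Split each $H$ into $H\cap B$ and $H\setminus B$, where $B$ is its container.

The containers in use have measure at most $Cp$. Let $N_B$ be the number of sample points in $B$. By (F1), $\E\max_BN_B\le C(mp+\delta\log L)$. Given the sample and $B$, the supremum over $H$ of the signed sum on $H\cap B$ has mean at most $C\sqrt{\delta N_B}$, by Dudley's bound for VC classes \cite{BBL}. By bounded differences, it is sub-Gaussian about its mean with variance factor $N_B$. The maximum over $B$ therefore has conditional mean at most $C\sqrt{\delta\log L\cdot\max_BN_B}$. Averaging gives the right side of \eqref{eq:rad}.

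The sets $H\setminus B$ have measure at most $Cd^{-4}$. To handle them, draw an $m\times d$ array of independent points from $\mu_j$, and form the sample by selecting one point uniformly from each row. These sets have at most $e^{C\delta L}$ traces on any $2md$ points. By (F1), the largest number $N_*$ of array points in one of them has mean at most $C\delta L$. Given the array, the number $N$ of selected points in any fixed trace satisfies $\E d^{N}\le e^{N_*}$. A union bound and Jensen's inequality give
\[
\E\max N\le(C\delta L+\E N_*)/L\le C\delta .
\]
This proves \eqref{eq:rad}.

\underline{\textbf{\emph{(ii)} The network:}} Use Lemma~\ref{lem:rep}. Let $U$ be the smallest power of two with $U\ge\max\{V,1\}$, and put $b_j=\max\{1,\lceil d\mu_j(H_j)/U\rceil\}$. Then $\sum_jb_j\le2d$. Split the networks into $O_d(1)$ groups according to $(U,b,\sigma)$, and fix one group.

For $\gamma=c_1\sqrt U$, with $c_1$ a small absolute constant, we have $\Pp(|G-t|<\gamma)\le\frac12$. If $\gamma\le\frac12$, this holds because $t$ is a half-integer. Otherwise it follows from (F2). Put $\psi(u)=\min\{1,(-u)_+/\gamma\}$. Then $\E\psi(y(G-t))\ge\frac14$, whereas the sample average of $\psi(y(G-t))$ vanishes for a memorizing network.

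Let $F$ be the supremum, over the group, of this expectation minus the sample average. Symmetrization, contraction, \eqref{eq:rad}, and the Cauchy--Schwarz inequality give
\[
\E F\le\frac{2}{m\gamma}\sum_j\mathcal R_j(b_jU/d)\le C\Big(\sqrt{\frac{n\log L}{m}}+\frac{n\log L}{m}\Big)\le\frac18
\]
when $C_0$ is large. McDiarmid's inequality gives $\Pp(F\ge\frac14)\le e^{-m/32}$. A union bound over the groups proves the upper bound.

\underline{\textbf{\emph{(iii)} Sharpness of the order:}} Let each block be $(1,g)$, with $g$ standard Gaussian in $\R^{\delta-1}$, and let $m=\lfloor n\log L/20\rfloor$. Let $d_1$ be the largest even integer at most $d/2-3$. Put $d_2=(d-1-d_1)/2$ and $p=L^3/d$. Take $I_\omega=\{\langle\omega,g\rangle>a\}$, with $\omega$ uniform on the unit sphere and $a$ chosen to give measure $p$. Then $a^2\ge L$.

Write $u=\langle\omega,\omega'\rangle$. The intersection $I_\omega\cap I_{\omega'}$ lies in $\{\langle\omega+\omega',g\rangle>2a\}$, so its measure is at most $pe^{-L(1-u)/4}$. Also $\Pp(u>1-L^{-1/2})\le(2L^{-1/2})^{(\delta-2)/2}$. The left side of \eqref{eq:overlap} is therefore at most
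\[
\exp\big(\delta e^{-\sqrt L/4}\log L\big)+L^{3\delta/20}(2L^{-1/2})^{(\delta-2)/2}\le\exp(\delta L^{-11})
\]
for large $\delta$, and Lemma~\ref{lem:near} applies.

Every deficit is at most $d_1/2+1\le d_2$. Dealing the patterns as in Theorem~\ref{thm:lower} gives each correcting neuron at most $C\delta L^{-3/2}$ distinct patterns. Gaussian polytopes are neighborly \cite{DT}: as $\delta\to\infty$ with $m/\delta$ tending to a large constant, with probability tending to one, every set of at most $c\delta/\log(m/\delta)$ sample points spans a face of the convex hull. Such a set is cut off by an affine halfspace in $g$, which is a homogeneous halfspace in $(1,g)$. Since $\log(m/\delta)\le2L$, all the corrections can be made.
\end{proof}

\section{Conclusion}

We determined how far the Mitchison--Durbin bound for the treelike committee machine can be lowered under two independence assumptions. For independent receptive fields, the optimal bound is $\lfloor(\delta-1)/2\rfloor d\log_2d+O(n\log\log d)$. The coefficient comes from the upper bound theorem for polytopes, and the moment curve is extremal for both problems. For large fan-in these data carry twice as many labels as the Gaussian pl RDT bound allows. For independent entries, the optimal order is $n\log\log d$. Among laws with independent receptive fields and large fan-in, logarithmic growth of the capacity per weight thus requires dependence within the fields.

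Several questions remain. We do not know the best constant in \eqref{eq:main2}, or whether Theorem~\ref{thm:cont} holds without a lower bound on the dimension. The second-order term in \eqref{eq:main1} is also open, as is the extremal law for a small fixed width such as $d=3$.

\end{document}
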